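\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CA}{\mathcal{A}}
\newcommand{\CU}{\mathcal{U}}
\newcommand{\CN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\hb}{\hat\beta}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The entropic BerHu penalty and a sharp rate\\ for the grouped effect in Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
The elastic net and the BerHu penalty are meant to keep together correlated covariates whose groups are unknown. We determine how accurate this strategy can be. Consider $n$ observations of $p$ Gaussian covariates, with coefficients that are constant on each of $K$ unknown groups of arbitrary sizes and zero elsewhere. Assume that the effect of each group is at most of the order of the noise level, and that the covariance satisfies an eigenvalue condition on the group sums. We replace the quadratic branch of the BerHu penalty by an entropy and combine it with Huber's criterion. With $\Lambda=\log(np)$, the squared prediction error is $O(K(\Lambda/n)^{2/3})$ provided that $\Lambda\lesssim n^{1/7}$ and $K\lesssim n^{2/3}\Lambda^{-5/3}$. The errors are independent of the design and need no moment. For Gaussian errors, $p\ge n^2$ and $K\gtrsim n^{1/6}\Lambda^{1/3}$, no permutation invariant convex penalty has a better worst-case rate, even if it is chosen after seeing the data. A non-convex one can save at most the logarithm. In contrast, with only two groups, the lasso, the naive elastic net and the non-adaptive BerHu penalty can be limited to the rate $n^{-1/2}$ and can be inconsistent, whatever their tuning. The new penalty also recovers the exact support when the groups are exchangeable, independent of the irrelevant covariates and have large enough effects.

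\section{Introduction}

In many regression problems, several covariates measure the same underlying quantity, and one does not know in advance which ones. The lasso \cite{Tib96} tends to keep a few members of such a group and to discard the others. Zou and Hastie \cite{ZH05} introduced the elastic net to correct this. Owen \cite{Owe07} proposed the BerHu penalty, which is $\ell_1$ on the small coefficients and quadratic on the large ones, the threshold being set by a concomitant scale. Lambert-Lacroix and Zwald \cite{LZ12} made it adaptive and proved its oracle properties for fixed $p$. They also proved a grouping inequality for least squares, and left the case of Huber's criterion open. Their reason for preferring the BerHu shape is that only the large coefficients should need a quadratic constraint.

A grouping inequality says that similar columns receive similar coefficients. It does not say that these coefficients are accurate. Indeed, in the block-variables simulations of \cite{LZ12}, the right model is rarely found by any method. Two questions follow. How much can be gained by leaving the grouping to the penalty? Which shape of penalty achieves this gain?

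Existing results do not settle them. The irrepresentable condition for the elastic net is studied in \cite{JY10}. The OSCAR and ordered $\ell_1$ penalties tie the coefficients of columns that are close enough \cite{BR08,FN14}, and the lasso predicts better than its usual bounds suggest when the columns are close to a low-dimensional space \cite{DHL17}. These last results exploit near collinearity. If the groups can be read from the correlations, one can also cluster the columns before fitting \cite{BRGZ13}. The work closest to our upper bound is that of Koltchinskii \cite{Kol09} on entropy penalization over the simplex. His oracle inequality contains the dimension of a subspace divided by $n$, and the distance of the relevant covariates to this subspace multiplied by $\sqrt{\log p/n}$. For large groups with a fixed correlation, it therefore gives the slow rate $n^{-1/2}$. On the negative side, \cite{ZWJ17} constructs designs on which coordinate-separable penalties have slow local minima, and \cite{CM22} bounds the performance of all symmetric convex penalties for independent Gaussian covariates.

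In this paper we answer both questions for Gaussian designs and coefficients that are constant on $K$ groups. Let the effect of each group be of the order of the noise level, assume the eigenvalue condition {\bf(D2)} below, and put $\Lambda=\log(np)$. For $p\ge n^2$, $\Lambda\lesssim n^{1/7}$ and $n^{1/6}\Lambda^{1/3}\lesssim K\lesssim n^{2/3}\Lambda^{-5/3}$, the best worst-case squared prediction error of a permutation invariant convex penalty is of exact order
$$K\left(\frac{\log p}{n}\right)^{2/3}.$$
This lies strictly between the slow rate $K\sqrt{\log p/n}$ and the rate $K/n$ available when the groups are known. It is attained by a modification of the BerHu penalty whose curvature \emph{decreases} with the size of the coefficient. The upper bound also holds for small $K$ and for errors without moments. It does not require the groups to be visible in the pairwise correlations. Penalties whose curvature is constant or increasing, like the naive elastic net and the non-adaptive BerHu, do not improve on $n^{-1/2}$ in the worst case. Our lower bounds do not cover penalties that treat the coordinates differently, for instance through adaptive weights or a preliminary clustering.

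Section~2 defines the penalty and describes its grouped effect; in passing, it answers the question left open in \cite{LZ12}. Section~3 contains the rates and the selection result. Section~4 compares the penalty with all the other symmetric ones. The proofs are in the Appendix.

\section{The entropic BerHu penalty}

\subsection{Definition}

We observe
\begin{equation}\label{model}
y=\X\beta^*+\eps\in\R^n .
\end{equation}
The $n\times p$ matrix $\X$ has columns $x_1,\dots,x_p$, and its rows are independent $\CN(0,\Sigma)$ vectors. The matrix $\Sigma$ may be singular. The error vector $\eps$ is independent of $\X$. We omit the intercept, which can be removed by taking differences of pairs of observations. We assume $n,p\ge2$ and write $\Lambda=\log(np)$, $\CA=\{j:\beta^*_j\neq0\}$ and $\|v\|_\Sigma^2=v^T\Sigma v$. The squared prediction error of $\hb$ is $\|\hb-\beta^*\|_\Sigma^2$.

Recall the BerHu function $\CB_L$, equal to $|z|$ for $|z|\le L$ and to $(z^2+L^2)/(2L)$ otherwise. We keep its first branch and change the second one:
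$$
\CE(z)=\begin{cases}|z| & |z|\le1,\\ 1+|z|\log|z| & |z|>1.\end{cases}
$$
As in \cite{Owe07,LZ12}, the scale is a concomitant parameter:
\begin{equation}\label{pen}
P(\beta)=\inf_{\tau>0}\Big\{np\,\tau+\tau\sum_{j=1}^p\CE\Big(\frac{\beta_j}{\tau}\Big)\Big\}.
\end{equation}
The function $\CE$ is even and convex with $\CE(z)\ge|z|$, so $P$ is a norm. Differentiating in $\tau$ shows that, for $\beta\ne0$, the infimum is attained at the unique solution $\tau(\beta)$ of $\sum_j(|\beta_j|-\tau)_+=np\,\tau$. It follows that
\begin{equation}\label{explicit}
P(\beta)=\sum_{j=1}^p|\beta_j|\Big(1+\log\max\Big(1,\frac{|\beta_j|}{\tau(\beta)}\Big)\Big),\qquad \tau(\beta)\le\frac{\|\beta\|_1}{np}.
\end{equation}

The reason for this shape is the following. A group of $m$ variables with total effect $\theta$ has coefficients $\theta/m$. Thus the largest groups, which are the most in need of being equalized, have the \emph{smallest} coefficients. A quadratic term that is strong enough for them shrinks the isolated variables far too much. The curvature $\CE''(z)=1/|z|$, for $|z|>1$, resists relative differences equally at all scales, while the slope $\CE'$, which causes the bias, grows only logarithmically. Related entropic functions are used in \cite{Kol09} and, for online learning, in \cite{GHS20}.

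\subsection{Robust estimation}

Fix $M\in(1,\infty]$. Let $\CH_M(z)=z^2$ for $|z|\le M$ and $\CH_M(z)=2M|z|-M^2$ otherwise. Put $\psi=\CH_M'/2$, applied coordinatewise to vectors. Huber's criterion with concomitant scale \cite{Hub81} is
$$
\CL(r)=\inf_{s>0}\frac1{2n}\Big\{ns+s\sum_{i=1}^n\CH_M\Big(\frac{r_i}{s}\Big)\Big\},\qquad r\in\R^n .
$$
For $M=\infty$ it equals $\|r\|_2/\sqrt n$. Our estimator is any minimizer $\hb$ of
\begin{equation}\label{crit}
Q(\beta)=\CL(y-\X\beta)+\lambda P(\beta),\qquad\lambda>0.
\end{equation}
The criterion is convex and coercive, and the estimator is scale equivariant. Throughout, $c$ and $C$, with or without indices, are positive constants that depend only on $M$. Those without indices may change from one occurrence to the next.

\subsection{Tuning parameter}

The only parameter to be chosen is $\lambda$, and it has no unit. Theorem~\ref{th:rate} gives a bound for each admissible value. The default value
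\begin{equation}\label{default}
\lambda=(n\Lambda^2)^{-1/3}
\end{equation}
uses neither the groups, nor their number, nor the noise level. It has the best order when the effects of the groups are comparable to the noise level.

\subsection{The grouped effect under Huber's criterion}

We call two variables $j$ and $k$ \emph{exchangeable} if $\Sigma$ and $\beta^*$ are unchanged when $j$ and $k$ are swapped. We write $v_{jk}=\Sigma_{jj}+\Sigma_{kk}-2\Sigma_{jk}$. The first part of the next theorem concerns the adaptive BerHu estimator of \cite{LZ12}, and the second part concerns ours.

\begin{theorem}\label{th:group}
(i) Let $\X$ and $y$ be arbitrary, let $\lambda_n,\hat w_1,\dots,\hat w_p>0$, and let $(\tilde\alpha,\tilde\beta,\tilde\tau)$ with $\tilde\tau>0$ minimize
$$2n\,\CL(y-\alpha\mathbf 1-\X\beta)+\lambda_n\tau\sum_{j=1}^p\Big(\frac1{\hat w_j}+\hat w_j\CB_L\Big(\frac{\beta_j}\tau\Big)\Big).$$
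Put $a_j=\min(1,|\tilde\beta_j|/(L\tilde\tau))$. If $\tilde\beta_j\tilde\beta_k\ne0$, then
$$|\hat w_j\tilde\beta_j-\hat w_k\tilde\beta_k|\le\frac{2L\tilde\tau}{\lambda_n}\sqrt n\,\sqrt{\|x_j\|_2^2+\|x_k\|_2^2-2a_ja_k\,x_j^Tx_k}.$$

(ii) In model \eqref{model}, the following holds with probability at least $1-n^{-2}$ given $\eps$. For every minimizer $\hb\neq0$ of \eqref{crit} and every exchangeable pair with $\max(|\hb_j|,|\hb_k|)\ge2\tau(\hb)$,
\begin{equation}\label{relative}
|\hb_j-\hb_k|\le\frac{64}{\lambda}\sqrt{\frac{v_{jk}\Lambda}{n}}\;\max(|\hb_j|,|\hb_k|).
\end{equation}
\end{theorem}

Part (i) is the inequality of \cite{LZ12} with $\|y\|_2$ replaced by $\sqrt n$. Such additive bounds lose their meaning in a large group, where all the coefficients are small. Inequality \eqref{relative} is multiplicative, and it does not need the correlation to be close to one. For bounded variances and the choice \eqref{default}, its factor is of order $(\Lambda^7/n)^{1/6}$.

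\section{Rates and selection properties}

We use the following assumptions on the design and the coefficients.
\begin{description}
\item[(D1)] $\Sigma_{jj}\le1$ for all $j$. The set $\CA$ is the disjoint union of $K\ge1$ non-empty groups $G_1,\dots,G_K$, and $\beta^*$ is constant on each of them.
\item[(D2)] There is $\phi>0$ such that $\|v\|_\Sigma^2\ge\phi^2\sum_{g=1}^K\big(\sum_{j\in G_g}v_j\big)^2$ for all $v\in\R^p$.
\item[(D3)] Any two variables of the same group are exchangeable, and $\Sigma_{jk}=0$ for $j\in\CA$, $k\notin\CA$.
\end{description}
The \emph{effect} of group $g$ is $\theta_g=\sum_{j\in G_g}\beta_j^*$. Assumption {\bf(D2)} involves only the group sums, and it forces $\phi\le1$. It holds when each relevant covariate is the factor of its group plus a perturbation, provided that the factors have a covariance matrix larger than $\phi^2I$ and are independent of the perturbations and of the irrelevant covariates. The perturbations may be correlated in any way, within and across groups. The block-variables design of \cite{ZH05,LZ12} satisfies all three assumptions once it is standardized. Assumption {\bf(D3)} is needed only for variable selection.

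On the errors, we only need a robust measure of their size.
\begin{description}
\item[(N)] The number $\sigma>0$ satisfies $\frac1n\sum_{i=1}^n\min(\eps_i^2/\sigma^2,M^2)\le1/4$.
\end{description}
If $M<\infty$, this allows a fixed fraction of arbitrarily large errors. For independent errors with any common law, it then holds with probability tending to one for some constant $\sigma$. In this section, probabilities are conditional on $\eps$.

\begin{theorem}\label{th:rate}
There are $c,C$ with the following property. Assume {\bf(D1)}, {\bf(D2)} and {\bf(N)}. For $\nu\ge1$, put
$$\rho^2=\frac{\sigma^2\lambda^2\Lambda^2K}{\phi^2}+\frac{\nu\sigma\|\beta^*\|_1}{n\lambda},$$
and suppose that $\lambda\ge C\sqrt{\Lambda/n}$ and $\rho^2\Lambda\le c\sigma^2$. Then, with probability at least $1-2e^{-\nu}-C/n$, every minimizer of \eqref{crit} satisfies
$$\|\hb-\beta^*\|_\Sigma\le C\rho\qquad\text{and}\qquad\|\hb-\beta^*\|_1\le C\sqrt n\,\rho^2/\sigma .$$
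\end{theorem}

The sizes of the groups do not appear. If $\max_g|\theta_g|\le R$, then $\|\beta^*\|_1\le KR$, and the choice $\lambda=(R\phi^2/(\sigma n\Lambda^2))^{1/3}$ gives
\begin{equation}\label{optrate}
\rho^2\le2\nu K\Big(\frac{R\sigma^2\Lambda}{\phi\,n}\Big)^{2/3}.
\end{equation}
The default choice \eqref{default} is large enough when $\Lambda^7\le cn$, and it gives $\rho^2\le K(\sigma^2/\phi^2+\nu\sigma R)(\Lambda/n)^{2/3}$. For fixed $K$, $\phi$, $R$ and $\sigma$, the $\ell_1$ error is then of order $\Lambda^{2/3}n^{-1/6}$, even if some columns are identical.

The first term of $\rho^2$ is a squared bias, of the kind controlled by the alignment coefficient of \cite{Kol09}. The gain over the slow rate comes from the second term. We obtain it from a version of the variational formula for the entropy that underlies PAC-Bayesian bounds \cite{Cat04}.

\begin{theorem}\label{th:select}
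There are $c,C$ such that, under the assumptions of Theorem~\ref{th:rate}, {\bf(D3)} and $\min_g|\theta_g|\ge C\rho/\phi$, the following holds with probability at least $1-2e^{-\nu}-C/n$. Every minimizer of \eqref{crit} satisfies $\sgn(\hb_j)=\sgn(\beta_j^*)$ for all $j\le p$, and
$$\Big|\frac{\hb_j}{\beta_j^*}-1\Big|\le C\Big(\frac1\lambda\sqrt{\frac\Lambda n}+\frac{\rho}{\phi|\theta_g|}\Big)\qquad\text{for all } g\le K\text{ and }j\in G_g .$$
\end{theorem}

The condition on the signal concerns the effects of the groups and not the individual coefficients. These can be far smaller than $\sigma/\sqrt n$, and the number of relevant variables can exceed $n$.

\section{Comparison with the other symmetric penalties}

In this section the errors are independent $\CN(0,\sigma^2)$ variables. They satisfy {\bf(N)}, with $3\sigma$ in place of $\sigma$, with probability at least $1-C/n$.

A penalty $J:\R^p\to(-\infty,\infty]$ is \emph{symmetric} if it is invariant under permutations of the coordinates. We say that $J$ \emph{produces} $\hb$ if $J(\hb)<\infty$ and $\hb$ is a global minimizer of $\CL(y-\X\beta)+J(\beta)$ or of $\CL(y-\X\beta)^2+J(\beta)$. The second form with $M=\infty$ is penalized least squares. The symmetric convex penalties include $\lambda P$, the lasso, ridge, the elastic net, the non-adaptive BerHu with concomitant, OSCAR and all the ordered $\ell_1$ norms. SCAD and the $\ell_0$ penalty are symmetric but not convex. The bounds below hold on a single event for all the penalties considered. Hence the penalty may be selected using the data, and even using $\beta^*$.

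\subsection{Models used for the comparison}

All the variables denoted by $W$ or $V$ are independent standard normal. In both models, the covariates outside $\CA$ are copies of one further variable $V'$.

\begin{itemize}
\item Model 1: \emph{groups at many scales}, with parameters $K,d,H,R$. For $g\le K$, the group $G_g$ consists of $m_g=\lfloor e^{Hg/K}\rfloor$ copies of each of the $d$ variables $(W_{g,0}+W_{g,i})/\sqrt2$, $1\le i\le d$. Each of them has the coefficient $b_g=(R/d)e^{-Hg/K}$. Note that $R/(2d)\le m_gb_g\le R/d$. For $H=1/2$ we have $m_g=1$, and the groups are ordinary blocks with correlation $1/2$.
\item Model 2: \emph{an isolated variable and a large group}, with parameters $m,R$. The group $G_1$ is a single variable $V$ with coefficient $R$. The group $G_2$ consists of the $m$ variables $(W_0+W_i)/\sqrt2$, $1\le i\le m$, each with coefficient $R/m$.
\end{itemize}
Both models satisfy {\bf(D1)} and {\bf(D2)} with $\phi^2=1/2$ and $\max_g|\theta_g|\le R$. Model~2 also satisfies {\bf(D3)}.

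\subsection{Comparison results}

\begin{theorem}\label{th:lower}
There are $c,C$ with the following property. Consider one of the two cases:
\begin{itemize}
\item[(i)] $p\ge n^2$, $H=\frac12\log p$, and $\mathcal J$ is the set of symmetric convex penalties;
\item[(ii)] $p\ge n$, $H=\frac12$, and $\mathcal J$ is the set of all symmetric penalties.
\end{itemize}
Put $d=\lfloor(HR\sqrt n/\sigma)^{2/3}\rfloor$, and assume that $R\sqrt n/\sigma\ge CH^2$ and $C\sqrt d\le K\le n/(3d)$. Then in Model~1, with probability at least $9/10$, every $\hb$ produced by a penalty of $\mathcal J$ satisfies
$$\|\hb-\beta^*\|_\Sigma^2\ge cK\Big(\frac{R\sigma^2H}{n}\Big)^{2/3}.$$
\end{theorem}

When $p\ge n^2$, we have $\log p\le\Lambda\le\frac32\log p$. Case (i), together with Theorem~\ref{th:rate} for $\nu=4$ and \eqref{optrate}, therefore gives our main result.

\begin{corollary}\label{cor}
There are $c,C$ with the following property. Assume that $p\ge n^2$, $R/\sigma\ge C\Lambda^{7/2}/\sqrt n$ and
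$$C\Big(\frac{R\Lambda\sqrt n}{\sigma}\Big)^{1/3}\le K\le\frac c\Lambda\Big(\frac{\sigma n}{R\Lambda}\Big)^{2/3}.$$
Consider the models satisfying {\bf(D1)} and {\bf(D2)} with $K$ groups, $\phi^2=1/2$ and $\max_g|\theta_g|\le R$, and put $\rho_*^2=K(R\sigma^2\log p/n)^{2/3}$.
In each of these models, the estimator \eqref{crit} with $\lambda=(R/(\sigma n\Lambda^2))^{1/3}$ has squared prediction error at most $C\rho_*^2$ with probability at least $9/10$. In one of them, with probability at least $9/10$, every estimate produced by a symmetric convex penalty has squared prediction error at least $c\rho_*^2$.
\end{corollary}

The exponent $2/3$ is reminiscent of the saturation of Tikhonov regularization \cite{EHN96}. Here it persists for penalties that are neither quadratic, nor separable, nor convex. We do not determine the optimal rate for smaller values of $K$, nor whether a non-convex penalty can actually save the logarithm.

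The next theorem shows that the usual shapes are far from this rate. Let $\mathcal J_0$ be the set of penalties $\sum_jf(|\beta_j|)$ such that $f'$ exists and is non-negative, non-decreasing and convex on $(0,\infty)$. It contains the lasso, ridge, the naive (not rescaled) elastic net, and the non-adaptive BerHu for any $L$ and $\tau$. A non-zero BerHu estimate with concomitant is produced by a penalty of $\mathcal J_0$, as one sees by freezing $\tau$ at its estimated value. The zero estimate satisfies the bounds below trivially.

\begin{theorem}\label{th:berhu}
There are $c,C$ such that the following holds for $p\ge n\ge C$.

(i) Suppose that $C\le R\sqrt n/\sigma\le n/2$. In Model~2 with $m=\lfloor R\sqrt n/\sigma\rfloor$, with probability at least $9/10$, every $\hb$ produced by a penalty of $\mathcal J_0$ satisfies $\|\hb-\beta^*\|_\Sigma^2\ge cR\sigma/\sqrt n$.

(ii) In Model~2 with $m=\lfloor n/2\rfloor$, with probability at least $9/10$, every such $\hb$ satisfies $\|\hb-\beta^*\|_1\ge c\min(R,\sigma)$.
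\end{theorem}

Take $R=\sigma$ and $\Lambda^7=o(n)$. In these same two models, the estimator \eqref{crit} with the default tuning has squared prediction error $O_P(\sigma^2(\Lambda/n)^{2/3})$, is consistent in $\ell_1$, and selects exactly $\CA$ with probability tending to one.

\section{Appendix}

The lemmas are stated and proved in Section~\ref{s:lemmas}. We constantly use Lemma~\ref{l:huber}. It defines the scale $s(r)$ and the vector $u(r)$ of a residual $r$, and shows that
\begin{equation}\label{dual}
\CL(r)=\frac{\ip{u(r)}{r}}n=\max_{u\in\CU}\frac{\ip ur}{n},\qquad\CU=\{u\in\R^n:\|u\|_\infty\le M,\ \|u\|_2^2\le n\}.
\end{equation}

\subsection{Proof of Theorem~\ref{th:group}}

{\bf Part (i).} By \eqref{dual}, all subgradients of $n\CL$ belong to $\CU$. The optimality condition in $\beta$ thus gives $u\in\CU$ such that $2x_j^Tu=\lambda_n\hat w_j\CB_L'(\tilde\beta_j/\tilde\tau)$ whenever $\tilde\beta_j\ne0$. On both branches of $\CB_L$, we have $\tilde\beta_j=L\tilde\tau a_j\CB_L'(\tilde\beta_j/\tilde\tau)$. Hence
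$$\hat w_j\tilde\beta_j-\hat w_k\tilde\beta_k=\frac{2L\tilde\tau}{\lambda_n}(a_jx_j-a_kx_k)^Tu .$$
The result follows from the Cauchy--Schwarz inequality, $\|u\|_2\le\sqrt n$ and $a_j,a_k\le1$.

\medskip
\noindent{\bf Part (ii), Step 1.} Let $E$ be a linear subspace of $\R^p$. By \eqref{dual} and the minimax theorem, there is $u_E\in\CU$ such that
\begin{equation}\label{saddle}
\ip{u_E}{y-\X\beta}/n+\lambda P(\beta)\ge\min_EQ\qquad\text{for all }\beta\in E .
\end{equation}
We choose the one of smallest norm. It is a function of $y$ and of the restriction of $\X$ to $E$.

For an exchangeable pair, take $E=\{\beta:\beta_j=\beta_k\}$. Since $\beta^*\in E$, the vector $u_E$ depends only on $\eps$, on $x_j+x_k$ and on the other columns. These columns and $x_j+x_k$ are uncorrelated with $x_j-x_k$, so $u_E$ is independent of $x_j-x_k$. Therefore
\begin{equation}\label{pairnoise}
|(x_j-x_k)^Tu_E|/n\le2\sqrt{v_{jk}\Lambda/n}
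\end{equation}
except with probability $2(np)^{-2}$. There are at most $p^2/2$ pairs, so \eqref{pairnoise} holds for all of them with probability at least $1-n^{-2}$.

\medskip
\noindent{\bf Step 2.} Let $\bar\beta\in E$ be obtained from $\hb$ by replacing $\hb_j$ and $\hb_k$ by their mean. Then $\X\hb=\X\bar\beta+(\hb_j-\hb_k)(x_j-x_k)/2$. By \eqref{dual} and \eqref{saddle},
\begin{align*}
\min_EQ\ge Q(\hb)&\ge\ip{u_E}{y-\X\hb}/n+\lambda P(\hb)\\
&\ge\min_EQ+\lambda\big(P(\hb)-P(\bar\beta)\big)-(\hb_j-\hb_k)(x_j-x_k)^Tu_E/(2n).
\end{align*}
Put $\hat\tau=\tau(\hb)$. By symmetry we may assume that $\hb_j\ge|\hb_k|$. Write $z=\hb_j/\hat\tau\ge2$ and $h=(\hb_j-\hb_k)/(2\hat\tau)\in[0,z]$. The last display and \eqref{pairnoise} give
\begin{equation}\label{gapup}
\lambda\big(P(\hb)-P(\bar\beta)\big)\le2\hat\tau h\sqrt{v_{jk}\Lambda/n}.
\end{equation}
On the other hand, using $\hat\tau$ in the infimum that defines $P(\bar\beta)$, we get
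$$\frac{P(\hb)-P(\bar\beta)}{\hat\tau}\ge\CE(z)+\CE(z-2h)-2\CE(z-h)=\int_{z-h}^z\big(\CE'(t)-\CE'(t-h)\big)\,dt .$$
The integrand is non-negative. Since $z-h/2\ge1$, for $t\ge z-h/4$ it is at least $\log(z-h/4)-\log(z-h/2)\ge h/(4z)$. The integral is therefore at least $h^2/(16z)$. Comparing with \eqref{gapup} yields $2h\le64z\lambda^{-1}\sqrt{v_{jk}\Lambda/n}$, which is \eqref{relative}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:rate}}

Put $\xi=\X^Tu(\eps)/n$. We write $Q(\beta^*+\Delta)-Q(\beta^*)=B(\Delta)+\Pi(\Delta)$, where
$$B(\Delta)=\CL(\eps-\X\Delta)-\CL(\eps)+\ip\xi\Delta,\qquad\Pi(\Delta)=\lambda P(\beta^*+\Delta)-\lambda P(\beta^*)-\ip\xi\Delta .$$
By \eqref{dual}, $B\ge0$. The condition $\rho^2\Lambda\le c\sigma^2$ implies $\lambda\le1$.

\medskip
\noindent{\bf Step 1.} We first bound the noise. Given $\eps$, each $\xi_j$ is a centered Gaussian variable with variance at most $1/n$. Let $\pi_j=|\beta_j^*|/\|\beta^*\|_1$. By Jensen's inequality, $\mathbb E\exp(\frac n4\sum_j\pi_j\xi_j^2)\le\sqrt2$. Hence, except with probability $\sqrt2e^{-\nu}+2p(np)^{-2}$,
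$$\|\xi\|_\infty\le2\sqrt{\Lambda/n}\qquad\text{and}\qquad\sum_j|\beta_j^*|\xi_j^2\le4\nu\|\beta^*\|_1/n .$$

\noindent{\bf Step 2.} We now bound $\Pi$ from below. For a given $\Delta$, let $\zeta_j=(\xi_j+\sgn(\Delta_j)/\sqrt n)/\lambda$. If $\lambda\ge6\sqrt{\Lambda/n}$, then $\|\zeta\|_\infty\le1/2$, and Lemma~\ref{l:pen} applies. The vector $w$ of that lemma is constant on each group and vanishes outside $\CA$. Thus, by {\bf(D2)},
$$|\ip w\Delta|\le3\Lambda\sum_g\Big|\sum_{j\in G_g}\Delta_j\Big|\le3\Lambda\sqrt K\,\|\Delta\|_\Sigma/\phi .$$
Moreover, $\lambda\sum_j|\beta_j^*|\zeta_j^2\le(8\nu+2)\|\beta^*\|_1/(n\lambda)$ and $4\lambda\|\beta^*\|_1/n\le4\|\beta^*\|_1/(n\lambda)$. By the definition of $\rho$, we obtain
\begin{equation}\label{Pi}
\Pi(\Delta)\ge\frac{\|\Delta\|_1}{\sqrt n}-\frac{3\rho\|\Delta\|_\Sigma+14\rho^2}{\sigma}\qquad\text{for all }\Delta\in\R^p .
\end{equation}

\noindent{\bf Step 3.} Let $c_1$ be the constant of Lemma~\ref{l:curv}. Choose $C_1$ such that $c_1C_1^2>3C_1+14$, and put $t=C_1\rho$ and $D=c_1\sqrt n\,t^2/\sigma$. If $c$ is small enough, then $t\le c_1\sigma$ and $t\sqrt\Lambda\le\sigma$. The second inequality means that $D\sqrt{\Lambda/n}\le c_1t$, so Lemma~\ref{l:curv} applies.

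Consider $\Delta$ with $\max(\|\Delta\|_\Sigma/t,\|\Delta\|_1/D)=1$. If $\|\Delta\|_\Sigma=t$, then $B(\Delta)\ge c_1t^2/\sigma$. Otherwise $\|\Delta\|_1/\sqrt n=c_1t^2/\sigma$. In both cases \eqref{Pi} gives
$$Q(\beta^*+\Delta)-Q(\beta^*)\ge(c_1t^2-3\rho t-14\rho^2)/\sigma>0 .$$
By convexity, $Q\le Q(\beta^*)$ on the segment from $\beta^*$ to any minimizer $\hb$. This segment therefore contains no such point $\beta^*+\Delta$, and so $\|\hb-\beta^*\|_\Sigma<t$ and $\|\hb-\beta^*\|_1<D$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:select}}

{\bf Step 1.} We exclude the irrelevant variables by a dual witness argument, in the spirit of \cite{Wai09}. Apply \eqref{saddle} with $E=\{\beta:\beta_j=0\text{ for }j\notin\CA\}$. By {\bf(D3)}, $u_E$ is independent of the columns outside $\CA$. Thus $\mu=\max_{j\notin\CA}|x_j^Tu_E|/n\le2\sqrt{\Lambda/n}<\lambda$, except with probability $2p(np)^{-2}$.

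Let $\bar\beta$ be the projection of $\hb$ on $E$. Since $\CE(z)\ge|z|$, we have $P(\hb)\ge P(\bar\beta)+\|\hb-\bar\beta\|_1$. Consequently
$$\min_EQ\ge Q(\hb)\ge\ip{u_E}{y-\X\hb}/n+\lambda P(\hb)\ge\min_EQ+(\lambda-\mu)\|\hb-\bar\beta\|_1 ,$$
which forces $\hb=\bar\beta$.

\medskip
\noindent{\bf Step 2.} We now work on the events of Theorems~\ref{th:group}(ii) and~\ref{th:rate}. Put $\hat\theta_g=\sum_{j\in G_g}\hb_j$. By {\bf(D2)} and the condition on the effects, $|\hat\theta_g-\theta_g|\le C_1\rho/\phi\le|\theta_g|/2$. Let $j$ maximize $|\hb_j|$ in $G_g$, so that $|\hb_j|\ge|\theta_g|/(2p)$.

Since $\|\beta^*\|_1/n\le\rho^2/\sigma$ and $\rho\le\sigma$, Theorem~\ref{th:rate} gives $\|\hb\|_1/n\le C\rho$. Hence $\tau(\hb)\le C\rho/p$ by \eqref{explicit}. If the constant in the condition on the effects is large enough, then $|\hb_j|\ge2\tau(\hb)$.

We can thus apply \eqref{relative}, with $v_{jk}\le4$. Put $\delta=128\lambda^{-1}\sqrt{\Lambda/n}$, which is at most $1/2$ if the constant in the condition on $\lambda$ is large enough. We get $\hb_k/\hb_j\in[1-\delta,1]$ for every $k\in G_g$. All these coefficients are therefore non-zero and have the sign of $\hat\theta_g$, which is that of $\theta_g$. Finally,
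$$\frac{\hb_k}{\beta_k^*}=\frac{|G_g|\hb_k}{\hat\theta_g}\cdot\frac{\hat\theta_g}{\theta_g}.$$
The first factor lies in $[1-\delta,1+2\delta]$, and the second one is within $\min(1/2,C_1\rho/(\phi|\theta_g|))$ of $1$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:lower}}

The idea is that a symmetric penalty must order the coefficients essentially as their scores are ordered. To keep two groups at different levels in spite of the noise, it has to separate their scores by a multiple of $n^{-1/2}$, and there is not enough room to do so for all the groups.

The assumptions imply that $d\ge H^2$ and that $d$ and $n$ are as large as we wish. The model has at most $Kde^H<p$ relevant variables in case (i), and $Kd<p$ in case (ii), so it is well defined. Let $\W$ be the $n\times q$ matrix of observations of the underlying normal variables, where $q=K(d+1)+1\le n$. Let $\xi\sim\CN(0,I_q)$ be as in Lemma~\ref{l:score}.

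Call a group $g$ \emph{typical} if $|\xi_{g,0}|\le\sqrt d$, at least $d/4$ of $\xi_{g,1},\dots,\xi_{g,d}$ exceed $1/2$, and at least $d/4$ of them are below $-1/2$. A standard normal variable exceeds $1/2$ with probability larger than $0.3$. By Chebyshev's inequality, a group is typical with probability at least $1-C/d$. By Markov's inequality, with probability at least $9/10$, at least $3K/4$ groups are typical and the event of Lemma~\ref{l:score} holds. We work on this event.

Let $\hb$ be produced by $J\in\mathcal J$, and put $\Delta=\hb-\beta^*$. We have $\X\Delta=\W w$ with $\|w\|_2=\|\Delta\|_\Sigma$. For $i\ge1$, $\sqrt2\,w_{g,i}$ is the sum of the $\Delta_j$ over the $m_g$ copies of the variable $(g,i)$. Suppose, to get a contradiction, that
\begin{equation}\label{absurd}
\|w\|_2^2\le\kappa^2Kd\,\sigma^2/n,
\end{equation}
where $\kappa\le c_2$ is a small constant chosen below. Put $\hat u=u(y-\X\hb)$, $z=\X^T\hat u/n$ and $\W^T\hat u/\sqrt n=\xi+e$. By Lemma~\ref{l:score}, $s(y-\X\hb)\ge c_2\sigma$ and $\|e\|_2^2\le C_2^2\kappa^2Kd$. For a copy $j$ of the variable $(g,i)$,
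\begin{equation}\label{zform}
\sqrt{2n}\,z_j=\xi_{g,0}+e_{g,0}+\xi_{g,i}+e_{g,i}.
\end{equation}

\noindent{\bf Step 1.} We compare coefficients and scores by a transfer argument, as in \cite{BR08,FN14}. Suppose that $\hb_j>\hb_k$. Subtract $h$ from $\hb_j$ and add it to $\hb_k$. For $h=\hb_j-\hb_k$, this is a swap and $J$ is unchanged. If $J$ is convex, it does not increase for any $h\in(0,\hb_j-\hb_k]$. For these values of $h$, the criterion $\CL$ cannot decrease. By Lemma~\ref{l:huber}(d) and $\|x_j-x_k\|_2^2\le2\|\W\|^2\le18n$,
$$0\le h(z_j-z_k)+9h^2/(c_2\sigma).$$
In case (i) we let $h\to0$ and put $A=0$. In case (ii) we take $h=\hb_j-\hb_k$ and put $A=9/c_2$. With $T_j=\sqrt{2n}\,(z_j+A\hb_j/\sigma)$, we obtain in both cases
\begin{equation}\label{order}
\hb_j>\hb_k\quad\Longrightarrow\quad T_j\ge T_k .
\end{equation}

\noindent{\bf Step 2.} We select two variables in most groups. Put $\eta^2=32(C_2^2+1)\kappa^2$, and take $\kappa$ so small that $\eta\le1/6$ and $(1+2A)\eta\le1/4$. Call a group \emph{good} if it is typical and
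$$\sum_{i=0}^d\big(e_{g,i}^2+nw_{g,i}^2/\sigma^2\big)\le\eta^2d/8 .$$
The total of these sums over $g$ is at most $\eta^2Kd/32$. Hence at least $K/2$ groups are good. In a good group, at most $d/8$ terms of the sum exceed $\eta^2$. We can thus find $i_+,i_-\ge1$ such that
$$\xi_{g,i_+}\ge\tfrac12,\qquad\xi_{g,i_-}\le-\tfrac12,\qquad|e_{g,i_\pm}|\le\eta,\qquad|w_{g,i_\pm}|\le\eta\sigma/\sqrt n .$$
Since $m_gb_g\ge R/(2d)$ and $d^{3/2}\le HR\sqrt n/\sigma$, the mean of $\hb_j$ over the copies of $(g,i_\pm)$ differs from $b_g$ by at most $\omega b_g$, where
$$\omega=3\eta H/\sqrt d\le1/2 .$$
So there are a copy $j_+(g)$ of $(g,i_+)$ and a copy $j_-(g)$ of $(g,i_-)$ with
\begin{equation}\label{levels}
\hb_{j_+(g)}\le(1+\omega)b_g,\qquad\hb_{j_-(g)}\ge(1-\omega)b_g .
\end{equation}
Define the center of the group by $\bar T_g=\xi_{g,0}+e_{g,0}+\sqrt{2n}\,Ab_g/\sigma$. In case (ii) we have $m_g=1$, so $\sqrt{2n}\,|\hb_{j_\pm(g)}-b_g|/\sigma\le2\eta$. In case (i) we have $A=0$. In both cases, \eqref{zform} and $(1+2A)\eta\le1/4$ give
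\begin{equation}\label{centers}
T_{j_+(g)}\ge\bar T_g+\tfrac14,\qquad T_{j_-(g)}\le\bar T_g-\tfrac14 .
\end{equation}

\noindent{\bf Step 3.} We conclude by counting. In a good group, $|\xi_{g,0}+e_{g,0}|\le2\sqrt d$. In case (ii), we also have $\sqrt n\,b_g/\sigma\le R\sqrt n/(\sigma d)\le2(d+1)^{3/2}/d\le6\sqrt d$. The centers of the good groups are therefore covered by at most $C_3\sqrt d$ half-open intervals of length $1/2$, where $C_3$ does not depend on $\kappa$.

One of these intervals contains the centers of at least $K/(2C_3\sqrt d)$ good groups. If $K\ge4C_3\sqrt d$, two of them satisfy $g'-g\ge K/(4C_3\sqrt d)$. We finally require that $9\eta<1/(4C_3)$. Then
$$\log\frac{b_g}{b_{g'}}\ge\frac{H}{4C_3\sqrt d}>3\omega\ge\log\frac{1+\omega}{1-\omega}.$$
By \eqref{levels}, $\hb_{j_-(g)}>\hb_{j_+(g')}$. By \eqref{order} and \eqref{centers}, it follows that $\bar T_g-\bar T_{g'}\ge1/2$. This is impossible, since both centers lie in the same interval.

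Hence \eqref{absurd} is false. Since $d\sigma^2/n\ge\frac12(R\sigma^2H/n)^{2/3}$, the theorem is proved. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:berhu}}

{\bf Step 1.} Let $C\le m\le n/2$ and $b=R/m$. We give the index $*$ to the isolated variable and the indices $1,\dots,m$ to the members of $G_2$. We define $\W$, which now has $q=m+3\le n$ columns, and $\xi,w,e,z$ as in the previous proof. With probability at least $9/10$, the event of Lemma~\ref{l:score} holds, $|\xi_*|\le\sqrt m$, at least $m/4$ of $\xi_1,\dots,\xi_m$ exceed $1/2$, and at least $m/4$ of them are below $-1/2$.

Let $\kappa=\min(c_2,1/(16C_2))$. We claim that, on this event, every $\hb$ produced by a penalty of $\mathcal J_0$ satisfies one of the following:
\begin{itemize}
\item[(a)] $\|\hb-\beta^*\|_\Sigma^2\ge\kappa^2\sigma^2m/n$;
\item[(b)] $|\hb_*-R|\ge R/2$;
\item[(c)] $|\hb_i-b|\ge b/2$ for at least $m/8$ indices $i\in G_2$.
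\end{itemize}
Suppose that all three fail. By Lemma~\ref{l:score}, $s(y-\X\hb)>0$ and $\|e\|_2\le\sqrt m/16$. By Lemma~\ref{l:huber}(d), the convex function $\CL$ is differentiable and positive at $y-\X\hb$. The optimality conditions thus read $z_j=f'(\hb_j)$ whenever $\hb_j>0$, after multiplying $f$ by a positive number if the criterion is squared.

At most $m/16$ indices have $|e_i|>1/4$. Since (c) fails, we can find $i,i'\in G_2$ whose coefficients lie in $(b/2,3b/2)$ and such that $(\xi_i+e_i)-(\xi_{i'}+e_{i'})\ge1/2$. As $f'$ is non-decreasing,
$$f'(3b/2)-f'(b/2)\ge z_i-z_{i'}\ge\frac1{2\sqrt{2n}} .$$
Since $f'$ is convex and non-negative, we deduce that $f'(R/2)\ge(m-3)/(4\sqrt{2n})$. But (b) fails, so
$$f'(R/2)\le f'(\hb_*)=z_*=(\xi_*+e_*)/\sqrt n\le2\sqrt{m/n}.$$
These two bounds are incompatible for large $m$, which proves the claim.

\medskip
\noindent{\bf Step 2.} Take $m=\lfloor R\sqrt n/\sigma\rfloor$. In the three cases, the squared prediction error is at least $\kappa^2\sigma^2m/n$, $R^2/4$ and $R^2/(64m)$ respectively. Each of these is at least $cR\sigma/\sqrt n$, which gives (i).

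Take now $m=\lfloor n/2\rfloor$. Since $\|\cdot\|_1\ge\|\cdot\|_\Sigma$, the $\ell_1$ error is at least $\kappa\sigma/2$, $R/2$ and $R/16$ respectively. This gives (ii). \hfill$\blacksquare$

\subsection{Technical lemmas}\label{s:lemmas}

\subsubsection{The dual form of Huber's criterion}

\begin{lemma}\label{l:huber}
For each $r\in\R^n$, there are $s(r)\ge0$ and $u(r)\in\CU$ such that \eqref{dual} holds and:
\begin{itemize}
\item[(a)] $\ip ur\le n\CL(r)+\frac{s(r)}2\big(\|u\|_2^2-n-\|u-u(r)\|_2^2\big)$ whenever $\|u\|_\infty\le M$;
\item[(b)] $r_i=s(r)u_i(r)$ whenever $|u_i(r)|<M$;
\item[(c)] for $s>0$, we have $s(r)<s$ if $\|\psi(r/s)\|_2^2<n$, and $s(r)>s$ if $\|\psi(r/s)\|_2^2>n$;
\item[(d)] if $s(r)>0$, then $\|u(r)\|_2^2=n$ and, for all $a\in\R^n$,
$$\CL(r+a)\le\CL(r)+\frac{\ip{u(r)}a}{n}+\frac{\|a\|_2^2}{2ns(r)} .$$
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} The map $s\mapsto\|\psi(r/s)\|_2^2$ is continuous and non-increasing, and it tends to $0$ at infinity. If it takes the value $n$, let $s(r)$ be the largest solution and $u(r)=\psi(r/s(r))$. Otherwise it stays below $n$, and we put $s(r)=0$ and $u(r)=M\sgn(r)\in\CU$, with the convention $\infty\cdot0=0$. This gives (b) and (c).

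For $s>0$, a coordinatewise maximization shows that
$$\frac12\Big\{ns+s\sum_i\CH_M(r_i/s)\Big\}=\max_{\|u\|_\infty\le M}\Big\{\ip ur+\frac s2(n-\|u\|_2^2)\Big\},$$
the maximum being attained at $\psi(r/s)$. This quantity is at least $\ip{u(r)}r$. Equality holds at $s=s(r)$, or in the limit $s\to0$ if $s(r)=0$. Hence $n\CL(r)=\ip{u(r)}r$.

At $s=s(r)$, the function maximized above is $s(r)$-strongly concave, and $u(r)$ is a maximizer. This gives (a), and (a) implies \eqref{dual}. For (d), use $s(r)$ in the infimum defining $\CL(r+a)$, together with $\CH_M(z+h)\le\CH_M(z)+2\psi(z)h+h^2$. \hfill$\blacksquare$

\subsubsection{The curvature of the penalty}

\begin{lemma}\label{l:pen}
Let $\beta^*\ne0$ and $\|\zeta\|_\infty\le1/2$. There is $w\in\R^p$, with $\|w\|_\infty\le3\Lambda$, $w_j=0$ outside $\CA$, and $w_j=w_k$ whenever $\beta_j^*=\beta_k^*$, such that for all $\Delta\in\R^p$,
$$P(\beta^*+\Delta)-P(\beta^*)\ge\ip{\zeta+w}\Delta-\sum_j|\beta_j^*|\zeta_j^2-\frac{4\|\beta^*\|_1}n .$$
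\end{lemma}

\noindent{\bf Proof.} The convex conjugate of $\CE$ is $\CE^*(z)=(e^{|z|-1}-1)_+$. By Fenchel's inequality and \eqref{pen},
\begin{equation}\label{fenchel}
\sum_j\CE^*(z_j)\le np\quad\Longrightarrow\quad P(\beta)\ge\ip z\beta\ \text{ for all }\beta .
\end{equation}
For $j\in\CA$, put $t_j=\max(1,|\beta_j^*|/\tau(\beta^*))$, $\zeta_j'=\sgn(\beta_j^*)\zeta_j$ and $\pi_j=|\beta_j^*|/\|\beta^*\|_1$. The equation defining $\tau(\beta^*)$ says that $\sum_{j\in\CA}(t_j-1)=np$. In particular, $t_j\le1+np$ and $np\le\sum_{\CA}t_j\le np+p$. Define
$$\gamma=\log\Big(\frac1{np}\sum_{j\in\CA}t_je^{\zeta_j'}\Big)\in\Big[-\frac12,\ \frac12+\log2\Big].$$
Let $w_j=\sgn(\beta_j^*)(1+\log t_j-\gamma)$ on $\CA$, and $w_j=0$ elsewhere. Then $\|w\|_\infty\le\frac32+\log(1+np)\le3\Lambda$, and $w$ has the required form.

We check that $z=w+\zeta$ satisfies the condition in \eqref{fenchel}. Outside $\CA$, $\CE^*(z_j)=0$. On $\CA$, we have $\sgn(\beta_j^*)z_j=1+\log t_j+\zeta_j'-\gamma>-1$, and so $\CE^*(z_j)\le t_je^{\zeta_j'-\gamma}$. These bounds add up to $np$. Therefore, by \eqref{fenchel} and \eqref{explicit},
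$$P(\beta^*+\Delta)\ge\ip z\Delta+\ip z{\beta^*}=\ip z\Delta+P(\beta^*)+\|\beta^*\|_1\Big(\sum_{\CA}\pi_j\zeta_j'-\gamma\Big).$$

It remains to bound $\gamma$. We have $\|\beta^*\|_1/\tau(\beta^*)\le np+p$, so $t_j\le(np+p)\pi_j+1$. Put $S=\sum_\CA\pi_je^{\zeta_j'}\ge e^{-1/2}$. Then
$$\sum_\CA t_je^{\zeta_j'}\le(np+p)S+pe^{1/2}\le(np+4p)S .$$
Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\gamma\le\log S+4/n\le\sum_\CA\pi_j(\zeta_j'+\zeta_j^2)+4/n$. The lemma follows. \hfill$\blacksquare$

\subsubsection{The curvature of Huber's criterion}

We use two standard facts. Let $T$ be a subset of the Euclidean ball of radius $t$. Let $\Gamma$ be an $m\times p$ matrix with independent standard normal entries, and let $\mathrm w(T)=\mathbb E\sup_{v\in T}|\ip{\Gamma_1}v|$, where $\Gamma_1$ is its first row. By the Chevet--Gordon inequality \cite{Gor85} and Gaussian concentration,
\begin{equation}\label{chevet}
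\sup_{v\in T}\|\Gamma v\|_2\le2t\sqrt m+\mathrm w(T)
\end{equation}
with probability at least $1-e^{-m/2}$. By \cite[Lemma 2.1]{PV14},
\begin{equation}\label{pv}
\sup_{v\in T}\Big|\frac{\|\Gamma v\|_1}m-\sqrt{\frac2\pi}\,\|v\|_2\Big|\le\frac{4\,\mathrm w(T)}{\sqrt m}+\frac t8
\end{equation}
with probability at least $1-2e^{-m/128}$.

\begin{lemma}\label{l:curv}
There is $c_1$ with the following property. Assume {\bf(N)} and $\max_j\Sigma_{jj}\le1$. Let $0<t\le c_1\sigma$ and $D\sqrt{\Lambda/n}\le c_1t$. Then, with probability at least $1-C/n$ given $\eps$, every $\Delta$ with $\|\Delta\|_\Sigma=t$ and $\|\Delta\|_1\le D$ satisfies
$$\CL(\eps-\X\Delta)-\CL(\eps)+\ip{u(\eps)}{\X\Delta}/n\ge c_1t^2/\sigma .$$
\end{lemma}

\noindent{\bf Proof.} We may assume that $n$ is large. Write $u^*=u(\eps)$, $M'=\min((1+M)/2,2)$ and $I=\{i:|u_i^*|\le M'\}$. Since $\|u^*\|_2^2\le n$, we have $|I|\ge n(1-M'^{-2})$. We can thus form $m\ge cn$ disjoint pairs of indices in $I$. For the $k$th pair, let $q_k\in\R^n$ be a unit vector that is supported on this pair and orthogonal to $u^*$. By Lemma~\ref{l:huber}(b), $q_k$ is also orthogonal to $\eps$. Given $\eps$, the vectors $\X^Tq_k$ are independent $\CN(0,\Sigma)$.

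Let $T$ be the image under $\Sigma^{1/2}$ of the set of vectors $\Delta$ under consideration. Then $\mathrm w(T)\le D\sqrt{2\log(2p)}\le c_1t\sqrt{2n}$. We apply \eqref{chevet} to $\X$ and \eqref{pv} to the vectors $\X^Tq_k$. For $c_1$ small enough, with probability at least $1-C/n$, all these $\Delta$ satisfy
$$\|\X\Delta\|_2\le3t\sqrt n<\frac{\sigma\sqrt n}2\qquad\text{and}\qquad\sum_{k=1}^m|\ip{q_k}{\X\Delta}|\ge\frac{mt}2 .$$

Put $r=\eps-\X\Delta$. Since $\psi$ is $1$-Lipschitz, the first bound and {\bf(N)} give $\|\psi(r/\sigma)\|_2<\sqrt n$. Hence $s(r)<\sigma$ by Lemma~\ref{l:huber}(c). Let $h=t/(2\sigma)$, which is at most $M-M'$ if $c_1$ is small, and let
$$u=u^*-h\sum_{k=1}^m\sgn\big(\ip{q_k}{\X\Delta}\big)\,q_k .$$
Then $\|u\|_\infty\le M$ and $\|u\|_2^2\le n+mh^2$. By Lemma~\ref{l:huber}(a),
$$n\CL(r)\ge\ip ur-\frac{\sigma mh^2}2\ge n\CL(\eps)-\ip{u^*}{\X\Delta}+\frac{hmt}2-\frac{\sigma mh^2}2 .$$
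The last two terms add up to $mt^2/(8\sigma)$. This is at least $c_1nt^2/\sigma$ for $c_1$ small enough. \hfill$\blacksquare$

\subsubsection{The stability of the scores}

\begin{lemma}\label{l:score}
Let $\W$ be an $n\times q$ matrix of independent standard normal variables, with $q\le n$, and let $\eps\sim\CN(0,\sigma^2I_n)$ be independent of $\W$. Then $\xi=\W^Tu(\eps)/\sqrt n$ has law $\CN(0,I_q)$. Moreover, there are $c_2,C_2$ such that, with probability at least $1-C/n$, the operator norm of $\W$ satisfies $\|\W\|\le3\sqrt n$, and every $w$ with $\|w\|_2\le c_2\sigma$ satisfies
$$s(\eps-\W w)\ge c_2\sigma\qquad\text{and}\qquad\Big\|\frac{\W^Tu(\eps-\W w)}{\sqrt n}-\xi\Big\|_2\le\frac{C_2\sqrt n\,\|w\|_2}{\sigma}.$$
\end{lemma}

\noindent{\bf Proof.} Almost surely, no $\eps_i$ vanishes. Since $M>1$, Lemma~\ref{l:huber}(c) and (d) give $s(\eps)>0$ and $\|u(\eps)\|_2^2=n$. The law of $\xi$ follows by conditioning on $\eps$. The bound on $\|\W\|$ is \eqref{chevet} applied to the unit ball.

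As $\kappa\to0$, $\mathbb E\,\psi(\eps_1/(\kappa\sigma))^2$ tends to $M^2>1$. By Chebyshev's inequality, there are thus constants $\kappa,\kappa'>0$ such that $\|\psi(\eps/(\kappa\sigma))\|_2\ge(1+\kappa')\sqrt n$ with probability at least $1-C/n$. Take $c_2=\min(\kappa,\kappa\kappa'/4)$. If $\|w\|_2\le c_2\sigma$, then $\|\psi((\eps-\W w)/(\kappa\sigma))\|_2>\sqrt n$, and so $s(\eps-\W w)>c_2\sigma$. This applies in particular to $w=0$.

Put $u^*=u(\eps)$ and $\hat u=u(\eps-\W w)$. We apply Lemma~\ref{l:huber}(a) at $r=\eps$, and then \eqref{dual} at $r=\eps-\W w$:
$$\frac{s(\eps)}2\|\hat u-u^*\|_2^2\le\ip{u^*-\hat u}{\eps}\le\ip{u^*-\hat u}{\W w}.$$
Hence $\|\hat u-u^*\|_2\le6\sqrt n\,\|w\|_2/(c_2\sigma)$, and the lemma holds with $C_2=18/c_2$. \hfill$\blacksquare$

\end{document}
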